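# Neural Active Learning Beyond Single Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stream-based and pool-based active learning when label probabilities are computed by a neural network. Standard algorithms, bandit-based or not, label each instance at most once. We ask whether this restriction can decide what is learnable in polynomial time, and show that it can. Under the Learning With Errors (LWE) assumption, no efficient algorithm learns a network with **two** hidden ReLUs, or a single-index network with four, from one label per instance. This holds although the model is well specified and the learner may output any classifier. With **two** labels per instance, a new algorithm learns a class containing both hard families, including every constant-size single-index network. It runs in polynomial time for all input distributions and all weights. We then relate the number of labels to the number of classes $K$. A winner-take-all network of width $K^\beta$ with a known random output layer is efficiently learnable from $j>\beta$ labels per instance, and needs exponentially many statistical queries if $j<\beta$.

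## 1 Introduction

An active learner chooses which instances to have labeled. In the stream-based setting it decides as each instance arrives, and in the pool-based setting it selects from an unlabeled sample. In both, the theory usually allows one label per instance.

Guarantees for neural active learning have been obtained by recasting it as a contextual bandit problem [2]. Ban et al. [1] argued that this transformation wastes computation and accuracy as $K$ grows. They replaced it with two networks that use the whole label: one predicts the losses, and the other predicts the error of the first. The bounds in both works scale polynomially with a kernel norm of the target. This leaves two questions. Can even a very small network be learned efficiently without a norm bound? Can richer feedback be worth more than a polynomial factor?

Choosing instances cannot by itself make an intractable problem tractable, because a passive learner can label the entire stream or pool and simulate the active one. That simulation fails if the learner may label an instance twice. Table 1 shows the consequences.

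**Table 1.** Complexity of learning under arbitrary input distributions. In every row, polynomially many single labels suffice if running time is ignored.

| Target | Too few labels | Polynomial time |
|---|---|---|
| Constant-size single-index network | 1 label: LWE-hard | 2 labels |
| Difference of two ReLUs, never both active | 1 label: LWE-hard | 2 labels |
| Three-class linear classifier, singular noise matrix with distinct rows | 1 label: LWE-hard | 2 labels |
| Winner-take-all network, width $K^\beta$, known random output layer | $j<\beta$ labels: exponential for statistical queries | $j>\beta$ labels |

*Methodology.* One label gives an unbiased estimate of a predictor's signed error, and signed errors can cancel. The product of two independent residuals estimates the squared error, which cannot cancel. Our algorithm uses the squared error to rescale the feature space until the signed error becomes visible.

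*Theoretical analysis.*

1. Two labels suffice whenever the level sets of the expected losses are halfspaces in a known feature space (Theorem 5.1).
2. One label does not suffice, even for a fixed and known link function (Theorem 5.2). Hence full feedback can be superpolynomially faster than bandit feedback with only two actions.
3. For wide networks, tractability is governed by the ratio of the width to $K^j$ (Theorems 5.3 and 5.4). A larger $K$ therefore helps the learner.

## 2 Related Work

Relabeling is well studied in crowdsourcing [3]. Majority votes over logarithmically many labels remove noise bounded away from $1/2$, and Awasthi et al. [4] keep their average cost constant by voting only on selected instances. We cap the number of labels on every instance at two, and we allow noise rate $1/2$. Label pairs have been used to measure uncertainty [5]. For Gaussian inputs, nonlinear functions of a real label are known to ease learning [6].

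For networks with a constant number of units, the lower bounds we know of restrict the learner's output [7, 8] or allow adversarial noise. Lower bounds for unrestricted learners and well-specified models use a growing number of units [9] or a periodic activation [10]. The closest work is by Diakonikolas, Ma, Ren and Tzamos [11]. They prove a superpolynomial statistical query (SQ) lower bound for three-class linear classification with random label noise, using a noise matrix in which one row is a mixture of the others. We obtain hardness against all efficient algorithms, for every such matrix with distinct rows. Our reduction blurs parallel slabs by varying their spacing, an idea related to the LWE-hardness proof for Massart halfspaces [12].

Our rescaling step descends from outlier removal and rescaled perceptron methods [13, 14]. What is new is the measure being rescaled, which a single label cannot estimate. Boosting over the level sets of a predictor follows [15, 16]. Inverting a noise matrix is standard [17], as is gaining rank through tensor powers [18].

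## 3 Problem Definition

Instances are drawn independently from an unknown distribution on integer vectors $x\in[-2^b,2^b]^d$. A label $y\in[K]$ has conditional law $p(x)$ in the probability simplex $\Delta_K$. Given a loss $\ell(k,y)\in[0,1]$, let
$$h_k(x)=\mathbb E[\ell(k,y)\mid x].$$
A **$j$-label learner** may request at most $j$ labels for each drawn instance. These labels are independent given $x$. "Polynomial" means polynomial in $d$, $b$, $K$ and either $1/\varepsilon$ or $T$.

**Stream-based.** In round $t\le T$ the learner receives $x_t$, predicts $\hat k_t$, and may then request labels. We write $\mathbf N(T)$ for the number of labels and
$$\mathbf R_{stream}(T)=\sum_{t\le T}\mathbb E\big[h_{\hat k_t}(x_t)-\min_k h_k(x_t)\big].$$

**Pool-based.** The learner draws a pool, requests labels adaptively, and returns an efficiently computable classifier $\hat k$. Its excess risk is
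$$\mathbf R_{pool}=\mathbb E_x\big[h_{\hat k(x)}(x)-\min_kh_k(x)\big].$$

**Assumption 3.1 (Halfspace level sets).** There is a known polynomial-time map $\phi$ into $\mathbb Z^N$, with first coordinate $1$, that has the following property. For every $k$ and $\theta$, some vector $w$ satisfies
$$(h_k(x)-\theta)\langle w,\phi(x)\rangle>0$$
at every point $x$ of the support with $h_k(x)\ne\theta$.

Since the support is finite, ties can be removed by a small perturbation. The assumption therefore holds in these two cases, with no bound on the weights.

* *Single-index networks:* $p(x)=\Lambda(\langle w,x\rangle)$, where $\Lambda$ is an unknown ReLU network with scalar input and $O(1)$ hidden units. Then $h_k-\theta$ changes sign $O(1)$ times along $w$, so $\phi$ can list the monomials of constant degree.
* *Exclusive pairs:* $K=2$ and $p_1=a+\sigma(t_1)-\sigma(t_2)$, where $\sigma$ is the ReLU and the affine functions $t_1,t_2$ are never both positive on the support. Each level set is a threshold of $t_1$ or $t_2$, so $\phi(x)=(1,x)$ works.

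We also study *winner-take-all networks* of width $m$. Here $c(x)\in[m]$ indexes the largest of $m$ unknown affine scores, with ties broken by index, and $p(x)=H_{c(x)}$ for known $H_1,\dots,H_m\in\Delta_K$. For $m=K$, this is linear classification with noise matrix $H$.

## 4 Proposed Algorithms

Fix one loss $h=h_k$, and let $\mu$ be the instance distribution. By Cramer's rule, a feasible system $\pm\langle w,\phi(x)\rangle\ge1$ has a solution with entries at most $N!\max_x\|\phi(x)\|_\infty^N$ in absolute value. So there is a known polynomial $B$ such that the vector in Assumption 3.1 can be chosen with
$$|\langle w,\phi(x)\rangle|\ge e^{-B}\|w\|\,\|\phi(x)\|\quad\text{whenever }h(x)\ne\theta. \tag{1}$$

Let $f$ be the current predictor. Its residual at level $\theta$ is
$$e(x)=\mathbf 1\{f(x)=\theta\}\,(h(x)-\theta).$$
For an invertible matrix $A$, put $\phi_A=A\phi/\|A\phi\|$.

**Exploitation statistic.** The vector $g_A=\int e\,\phi_A\,d\mu$ gives a direction in which to correct $f$. One label estimates it.

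**Exploration statistic.** The matrix $\Sigma_A=\int e^2\phi_A\phi_A^\top d\mu$ records where $f$ is wrong. Two labels $y,y'$ estimate it, because
$$\mathbb E\big[(\ell(k,y)-\theta)(\ell(k,y')-\theta)\mid x\big]=(h(x)-\theta)^2. \tag{2}$$

> **Algorithm 1: Rescale$(e,\tau)$**
>
> 1. Set $A_0=I$ and $M=\lceil 2B/\tau\rceil$.
> 2. For $i=0,\dots,M-1$:
>    * Obtain an estimate $\hat g_i$ of $g_{A_i}$ and a symmetric estimate $\hat\Sigma_i$ of $\Sigma_{A_i}$, each within $\tau$ in norm.
>    * Set $S_i=(\hat\Sigma_i+\tau I)/4$ and $A_{i+1}=(I-S_i)A_i$.
> 3. Choose $i$ maximizing $\|\hat g_i\|$. Return $\psi(x)=\langle\hat g_i/\|\hat g_i\|,\phi_{A_i}(x)\rangle$, with $0/0=0$.

> **Algorithm 2: Fit$(h,\zeta)$**
>
> 1. Set $\eta=1/\lceil24N/\zeta\rceil$, $\Theta=\{0,\eta^2,2\eta^2,\dots,1\}$ and $f\equiv0$.
> 2. Repeat $\lceil(3N/\eta)\ln(2/\zeta)\rceil$ times:
>    * For each $\theta\in\Theta$, let $\psi_\theta=\text{Rescale}\big(\mathbf 1\{f=\theta\}(h-\theta),\ \eta^3/20\big)$.
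>    * Clip $f(x)+\eta\psi_{f(x)}(x)$ to $[0,1]$, and round it to a point of $\Theta$ within distance $\eta^2$. This is the new $f(x)$.
> 3. Return $f$.

**Pool-based algorithm.** Run Fit$(h_k,\varepsilon^2/(4K))$ for each $k$ to obtain $f_k$, estimating every statistic on fresh instances labeled twice. Predict $\arg\min_kf_k(x)$.

**Stream-based algorithm.** Run the pool-based algorithm on an initial segment of the stream, and use its classifier afterwards.

## 5 Regret Analysis

**Theorem 5.1 (Two labels).** *Under Assumption 3.1, the pool-based algorithm runs in polynomial time and achieves $\mathbf R_{pool}\le\varepsilon$ with probability at least $1-\varepsilon$. For an absolute constant $c>0$, the stream-based algorithm runs in polynomial time and achieves*
$$\mathbf R_{stream}(T)+\mathbf N(T)\le\mathrm{poly}(d,b,K)\,T^{1-c}.$$

The bound does not involve the size of the weights, a margin, or a noise exponent. To show that the second label is needed, we use LWE with polynomial modulus. It holds unless worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time [19, 20].

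**Assumption 5.1 (LWE).** Let $\chi$ be the discrete Gaussian on $\mathbb Z$ with parameter $3\sqrt n$. Fix any constant $c\ge2$ and a prime $q\in[n^c,2n^c]$. Draw $s\sim\chi^n$. Consider samples $(\mathbf a,\langle\mathbf a,s\rangle+e\bmod q)$, with fresh uniform $\mathbf a\in\mathbb Z_q^n$ and fresh $e\sim\chi$. No polynomial-time algorithm distinguishes them from uniform samples with constant advantage.

Let $\Lambda:\mathbb R\to\Delta_K$ have finitely many polynomial pieces, with rational coefficients and breakpoints. Call it *balanced* if, outside $[-1,1]$, it equals its own mean $\bar\Lambda$ over $[-1,1]$. Call it *informative* if no single prediction minimizes the expected loss under $\Lambda(t)$ for almost all $t\in[-1,1]$.

**Theorem 5.2 (One label).** *Assume LWE. Fix a loss on any finite set of predictions, and a balanced, informative $\Lambda$. For the family $p(x)=\Lambda(\langle w,x\rangle)$ with arbitrary instance distribution:*

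1. *No polynomial-time one-label learner guarantees $\mathbf R_{pool}\le d^{-3}$ with probability $2/3$.*
2. *No polynomial-time one-label learner guarantees $\mathbf R_{stream}(T)\le\mathrm{poly}(d,b)T^{1-c}$, for any $c>0$.*

*If, for some $\kappa\in(0,1)$, LWE with $q\approx2^{n^\kappa}$ cannot be solved in time $2^{n^\kappa}$, then the task in (1) requires time $2^{d^{\Omega(1)}}$.*

**Corollary 5.1.** *Assume LWE, with $K=2$ and the 0–1 loss. The following are not learnable in polynomial time from one label, but are learnable in polynomial time from two:*

1. *single-index networks with four hidden ReLUs;*
2. *exclusive pairs.*

*In particular, networks with two hidden ReLUs are hard to learn from single labels.*

To our knowledge, this is the first lower bound against all efficient learners for a well-specified ReLU network of constant size. The hard instances have short descriptions, but their weights are large relative to normalized inputs. Thus Theorem 5.2 is consistent with norm-dependent bounds such as those in [1, 2]. It shows that efficient one-label algorithms cannot make that dependence polylogarithmic.

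The next statement compares bandit feedback with full feedback.

**Corollary 5.2 (Beyond bandits).** *Let $p_1$ be a constant-size single-index network. Suppose two actions have conditionally independent Bernoulli losses with means $p_1(x)$ and $1-p_1(x)$. If both losses are observed, regret $\mathrm{poly}(d,b)T^{1-c}$ is attainable in polynomial time. If only the chosen action's loss is observed, then under LWE it is not, already with four hidden units.*

We now turn to the role of $K$. Let $\sigma_j(H)$ be the $m$-th singular value of the matrix with rows $H_1^{\otimes j},\dots,H_m^{\otimes j}$.

**Theorem 5.3 (Winner-take-all networks).** *If $\sigma_j(H)>0$, a $j$-label learner finds $\hat c$ with $\Pr_x[\hat c(x)\ne c(x)]\le\varepsilon$, with probability $1-\varepsilon$, in time $\mathrm{poly}(d,b,m,K^j,1/\sigma_j(H),1/\varepsilon)$. This gives $\mathbf R_{pool}\le\varepsilon$ for every loss in $[0,1]$.*

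**Corollary 5.3.** *Assume LWE, and fix a rational $H$ with distinct rows. If one row lies in the convex hull of the others, then $c$ cannot be learned in polynomial time from one label. For $m=3$, one label suffices if and only if $H$ has rank three, and two labels always suffice.*

For wide networks, two labels need not suffice. A *$j$-label statistical query* with tolerance $\tau$ asks for the mean of a function $\psi(x,y_1,\dots,y_j)\in[-1,1]$, up to an adversarial error $\tau$. The learner in Theorem 5.3 needs only such queries.

**Theorem 5.4 (Classes versus labels).** *Fix $\beta>1$ and an integer $j\ge1$. Let $m=\lceil K^\beta\rceil$, and draw the rows of $H$ independently and uniformly from $\Delta_K$. For large $K$, with probability at least $0.9$ over $H$:*

1. *If $j>\beta$, winner-take-all networks with output layer $H$ are learnable from $j$ labels in polynomial time.*
2. *If $j<\beta$, there is $Q=2^{\Omega(K^{\beta-j})}$ with the following property. Every learner making at most $Q$ $j$-label queries of tolerance $1/Q$ has, on some such network and distribution, excess 0–1 risk at least $1/(4K)$ with probability $0.9$. The instances lie in $\{\pm1\}^{16m^4}$, the weights are polynomially bounded integers, and the winner is unique on the support.*

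For non-integer $\beta$, an efficient SQ learner therefore needs exactly $\lceil\beta\rceil$ labels per instance. This separation is unconditional within the SQ model, and it does not rely on large weights.

## 6 Conclusion

A second label can turn an intractable neural learning problem into a polynomial-time one, even with two hidden units. For wide networks, more classes and more labels substitute for each other through the quantity $K^j$.

We have not optimized the polynomial exponents, and our lower bounds concern inverse-polynomial accuracy. Two questions remain open: whether two labels suffice for all two-unit networks, and whether Theorem 5.4(2) extends beyond statistical queries.

## A Proofs of Theorems 5.1 and 5.3

In this section, $\mu$ may be any nonnegative measure of mass at most one.

**Lemma A.1.** *Let $|e|\le1$ and $\tau\le1/2$. Suppose that, wherever $e\ne0$ on the support of $\mu$, the form $\langle w,\phi\rangle$ has the sign of $e$ and satisfies (1). Then Algorithm 1 returns $\psi$ with $|\psi|\le1$ and*
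$$\int e\psi\,d\mu\ge\frac1{6N}\int e^2d\mu-5\tau .$$

*Proof.* Let $v=\int e^2d\mu$. We may assume $v>0$. Abbreviate $\phi_{A_i},g_{A_i},\Sigma_{A_i}$ to $\phi_i,g_i,\Sigma_i$, and put $w_i=A_i^{-\top}w/\|A_i^{-\top}w\|$. Then
$$\langle w_i,\phi_i\rangle=\frac{\langle w,\phi\rangle}{\|A_i^{-\top}w\|\,\|A_i\phi\|}.$$
This number lies in $[-1,1]$ and has the sign of $e$ wherever $e\ne0$. Hence
$$w_i^\top\Sigma_iw_i=\int e^2\langle w_i,\phi_i\rangle^2d\mu\le\int e\,\langle w_i,\phi_i\rangle\,d\mu\le\|g_i\|. \tag{3}$$

Define the potential
$$\Psi_i=-\frac1v\int e^2\ln|\langle w_i,\phi_i\rangle|\,d\mu .$$
It is nonnegative, and $\Psi_0\le B$ by (1).

We have $\Sigma_i\preceq4S_i\preceq\Sigma_i+2\tau I$, so $0\preceq S_i\preceq I/2$. For $s\in[0,1/2]$, we have $(1-s)^2\le1-s$ and $(1-s)^{-2}\le1+6s$. Together with $\ln(1+t)\le t$, these give
$$\begin{aligned}\Psi_{i+1}-\Psi_i&=\frac1v\int e^2\ln\|(I-S_i)\phi_i\|\,d\mu+\ln\|(I-S_i)^{-1}w_i\|\\&\le-\frac{\operatorname{tr}(S_i\Sigma_i)}{2v}+3w_i^\top S_iw_i\\&\le-\frac v{8N}+\frac34\big(\|g_i\|+2\tau\big).\end{aligned}$$
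The last line uses (3) and $\operatorname{tr}\Sigma_i^2\ge(\operatorname{tr}\Sigma_i)^2/N=v^2/N$.

Summing over $i$ yields
$$\max_i\|g_i\|\ge\frac v{6N}-2\tau-\frac{4B}{3M}\ge\frac v{6N}-3\tau.$$
For the selected index $i$, we have $\int e\psi\,d\mu\ge\|\hat g_i\|-\tau\ge\max_{i'}\|g_{i'}\|-2\tau$. ∎

**Lemma A.2.** *If $h$ takes values in $[0,1]$ and has halfspace level sets on the support of $\mu$, then Algorithm 2 returns $f$ with $\int(f-h)^2d\mu\le\zeta$.*

*Proof.* Let $E$ be the current squared error. Sum Lemma A.1 over the at most $2\eta^{-2}$ levels:
$$\int(h-f)\,\psi_{f(x)}(x)\,d\mu\ge\frac E{6N}-\frac\eta2.$$
Clipping does not increase the error, and rounding increases it by at most $2\eta^2$. The next error is therefore at most
$$E-2\eta\Big(\frac E{6N}-\frac\eta2\Big)+\eta^2+2\eta^2=\Big(1-\frac\eta{3N}\Big)E+4\eta^2.$$
Initially $E\le1$, so the final error is at most $\zeta/2+12N\eta\le\zeta$. ∎

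**Proof of Theorem 5.1.** The algorithm requests polynomially many statistics, each to inverse-polynomial accuracy. By (2), each is the mean of a bounded function of $(x,y,y')$. Hoeffding's inequality and a union bound make all estimates accurate with probability $1-\varepsilon$.

Estimates can be rounded to dyadic rationals within the allowed error. Each $A_i$ is then a product of polynomially many dyadic matrices, so its bit length is polynomial. Evaluating $f$ takes one evaluation of some $\psi_\theta$ per round, to inverse-polynomial precision.

By Lemma A.2,
$$\mathbf R_{pool}\le2\,\mathbb E\max_k|f_k-h_k|\le2\sqrt{K\cdot\varepsilon^2/(4K)}=\varepsilon.$$

The number of instances used is at most $n_0=\mathrm{poly}(d,b,K)\varepsilon^{-C}$, for an absolute constant $C\ge1$. On a stream, the regret is at most $n_0+2\varepsilon T$, and $\mathbf N(T)\le2n_0$. Take $\varepsilon=T^{-1/(2C)}$. ∎

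**Proof of Theorem 5.3.** Let $G$ have rows $H_i^{\otimes j}$, so that $GG^+=I$. For $\mathbf y=(y_1,\dots,y_j)$, put $\lambda_i=(G^+)_{\mathbf y,i}$. Then
$$\mathbb E[\lambda_i\mid x]=\mathbf 1\{c(x)=i\},\qquad|\lambda_i|\le1/\sigma_j(H).$$

For each pair $i<i'$, let $\mu$ be the instance distribution restricted to $\{c\in\{i,i'\}\}$, and let $h=\mathbf 1\{c=i\}$. On this set, $h$ is the indicator of a halfspace, so Lemma A.2 applies with $\phi(x)=(1,x)$. The required statistics can be estimated, because for $r=1,2$ and any bounded $F$,
$$\int F\,(h-\theta)^r\,d\mu=\mathbb E\big[F(x)\big(\lambda_i(1-\theta)^r+\lambda_{i'}(-\theta)^r\big)\big].$$

Take $\zeta=\varepsilon/(2m^2)$ and threshold each fitted function at $1/2$. Each comparison then errs on $\mu$-mass at most $4\zeta$. Predict the unit that wins all its comparisons, if there is one. The total error is at most $\binom m2\cdot4\zeta\le\varepsilon$. ∎

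## B Proofs of Theorem 5.2 and Its Corollaries

LWE samples lie near parallel hyperplanes. We encode each label in a small displacement from the hyperplane, and randomly rescale the underlying sample. Rescaling erases the displacement on every hyperplane except the one through the origin.

Put $d=n+1$, $\delta=\lfloor\sqrt q\rfloor/q$ and $\epsilon_q=n^2/\sqrt q$. Assume that $\epsilon_q=o(1)$. Implicit constants may depend on $\Lambda$.

**The transformation.** Given $(\mathbf a,\mathsf b)\in\mathbb Z_q^n\times\mathbb Z_q$:

1. Add independent uniform $[0,1)$ variables to the coordinates of $(\mathbf a,-\mathsf b)$. Divide by $q$ and reduce modulo one, obtaining $v=(a,v_d)\in[-\frac12,\frac12)^d$.
2. Independently draw $P\sim U[1,2]$ and $\xi\sim U[-\delta,\delta]$. Then draw $y\sim\Lambda(\xi/\delta)$.
3. Put $X=Pv+\xi\mathbf e_d$, and output $(\lfloor qX\rfloor,y)$.

Using polynomially many random bits in place of continuous variables changes the output law by an exponentially small amount.

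**Lemma B.1.** *For a uniform input sample, the output is within total variation $\delta$ of a pair in which $y\sim\bar\Lambda$ is independent of the instance.*

*Proof.* Given $(P,\xi,y)$, the vector $X$ is uniform on a cube of side $P\ge1$, shifted by $\xi$ in one coordinate. Removing the shift costs at most $\delta$. ∎

**Lemma B.2.** *Fix $s\ne0$ with $\|s\|_\infty\le n$, and condition the LWE error on $|e|\le n$. Let $w=(s,1)/(q\delta)$. The output is within total variation $O(\epsilon_q)$ of a distribution $\mathcal D_s$ in which $p(x)=\Lambda(\langle w,x\rangle)$ exactly.*

*Moreover, let $L(\pi)=\min_k\sum_y\pi_y\ell(k,y)$ and $\Gamma=L(\bar\Lambda)-\frac12\int_{-1}^1L(\Lambda(t))\,dt$. The Bayes loss of $\mathcal D_s$ is at most*
$$L(\bar\Lambda)-\Gamma n^{-2}+O(\epsilon_q).$$

*Proof.* Let $u=\langle(s,1),X\rangle$. The pair $(Pa,u)$ determines $X$. Let $l$ be the integer nearest to $\langle s,a\rangle$. Note that $a$ is uniform on the cube and $|l|\le n^2$. We modify the law of the output in three steps.

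*Step 1: remove the LWE error.* By construction, $\langle s,a\rangle+v_d=l'+\omega$, where $l'$ is an integer and $|\omega|\le3n^2/q$. We have $l'=l$ unless $\langle s,a\rangle$ is within $3n^2/q$ of a half-integer. This has probability $O(n^2/q)$, since $\langle s,a\rangle$ is uniform modulo one.

Now $u=Pl'+P\omega+\xi$, and $(\xi,y)$ is independent of $(v,P,\omega)$. The joint density of $(\xi,y)$ has variation $O(1/\delta)$ in $\xi$. Shifting $\xi$ by $P\omega$ therefore changes its law by $O(n^2/(q\delta))$. At total cost $O(\epsilon_q)$, we may assume that
$$u=Pl+\xi,\qquad y\sim\Lambda(\xi/\delta). \tag{4}$$

*Step 2: erase the displacement when $l\ne0$.* Put $x'=Pa$. The density of $(x',l,P)$ equals $P^{-n}$ on the set where
$$\max(1,2\|x'\|_\infty)\le P\le2,\qquad|\langle s,x'\rangle/P-l|\le\tfrac12,$$
and vanishes elsewhere. For fixed $(x',l)$, this set is an interval in $P$, so the density is unimodal in $P$.

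Shifting a nonnegative unimodal function by $t$ changes it in $L_1$ by at most $2|t|$ times its supremum. Hence, for fixed $\xi$, replacing $P$ by $P+\xi/l$ changes the law of $(x',l,P)$ on $\{l\ne0\}$ by at most
$$\sum_{0<|l|\le n^2}\frac{2\delta}{|l|}\int_{[-1,1]^n}\max(1,2\|x'\|_\infty)^{-n}\,dx'=O(\delta n\log n).$$
Here the integral equals $1+n\ln2$.

Apply the map $(x',l,P)\mapsto(x',Pl)$. It follows that, on $\{l\neq0\}$, the laws of $(x',Pl+\xi)$ and $(x',Pl)$ differ by $O(\epsilon_q)$ for every $\xi$. The second law does not depend on $\xi$. By the triangle inequality, redrawing $y\sim\bar\Lambda$ independently whenever $l\ne0$ changes the law of $(X,y)$ by $O(\epsilon_q)$.

After this change, $y$ has conditional law $\Lambda(u/\delta)$ given $X$. Indeed, $u=\xi$ when $l=0$, while $|u|\ge1-\delta>\delta$ when $l\ne0$.

*Step 3: round.* For $x=\lfloor qX\rfloor$,
$$|\langle w,x\rangle-u/\delta|\le\frac{n^2+1}{q\delta}=O(\epsilon_q).$$
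When $l\ne0$, both numbers lie outside $[-1,1]$. When $l=0$, the number $u/\delta$ is uniform on $[-1,1]$. Since $\Lambda$ has bounded variation,
$$\mathbb E\|\Lambda(\langle w,x\rangle)-\Lambda(u/\delta)\|_1=O(\epsilon_q). \tag{5}$$
Define $\mathcal D_s$ by keeping the law of $x$ and drawing $y\sim\Lambda(\langle w,x\rangle)$. This proves the first claim.

The function $L$ is 1-Lipschitz in the $\ell_1$ norm. By (5), the Bayes loss is therefore $L(\bar\Lambda)-\Gamma\Pr[l=0]+O(\epsilon_q)$, and $\Gamma\ge0$ by concavity of $L$. The density of $\langle s,a\rangle$ is symmetric and unimodal, on an interval of length $\|s\|_1\in[1,n^2]$. So $\Pr[l=0]\ge n^{-2}$. ∎

**Proof of Theorem 5.2.** Since $\Lambda$ is informative, $\Gamma$ is a positive constant.

Suppose a learner as in (1) exists. For $b\le n$, it runs in time $n^{c_1}$ for some constant $c_1\ge5$. Choose a prime $q\approx n^{2c_1+6}$. Then the instances have $b=O(\log n)\le n$, and $n^{c_1}\epsilon_q=o(1)$.

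Transform $2n^{c_1}$ samples. Run the learner, with its time limit, on the first half, revealing the single label of any instance it requests. Estimate the loss of its classifier on the second half. Report "LWE" if the estimate is below $L(\bar\Lambda)-\Gamma/(2n^2)$, and report "uniform" otherwise or if the time limit is exceeded. With probability $1-o(1)$, the estimation error is $o(n^{-2})$.

* For uniform samples, Lemma B.1 lets us treat the labels as independent of the instances, at total cost $o(1)$. Every classifier then has loss at least $L(\bar\Lambda)$, so we report "LWE" with probability $o(1)$.
* For LWE samples, the hypotheses of Lemma B.2 fail with exponentially small probability. We may therefore treat the data as drawn from $\mathcal D_s$, at total cost $o(1)$. We report "LWE" with probability at least $2/3-o(1)$.

This contradicts Assumption 5.1 and proves (1).

For (2), run the stream learner and keep its prediction rule from a uniformly random round. The expected excess risk is $\mathbf R_{stream}(T)/T$, which is at most $d^{-3}/3$ for some polynomial $T$. Markov's inequality then contradicts (1).

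For the last statement, take $q\approx2^{n^\kappa}$. The same reduction turns a learner with running time $q^{1/4}$ into a distinguisher with running time $q^{1/2}\mathrm{poly}(n)$. ∎

**Proof of Corollary 5.1.** The upper bounds follow from Theorem 5.1. For the lower bounds, take the first coordinate of $\Lambda$ to be, respectively,
$$\tfrac12-\sigma(t+1)+2\sigma(t+\tfrac12)-2\sigma(t-\tfrac12)+\sigma(t-1)$$
and
$$\tfrac12+\sigma(2t-2t^2)-\sigma(-2t-2t^2).$$
Each takes values in $[0,1]$, and equals $1/2$ plus a nonzero odd function supported on $[-1,1]$. So both links are balanced and informative.

In the second link, the two units are never both active. Their arguments are linear in $(x,x\otimes x)$, which we give to the learner as its input. ∎

**Proof of Corollary 5.2.** If the losses are $L_1,L_2$, then $L_1$ and $1-L_2$ are two independent labels, so Theorem 5.1 applies. A single label simulates the loss of whichever action is chosen, so Theorem 5.2(2) applies to bandit feedback. ∎

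**Proof of Corollary 5.3.** Suppose $H_m=\sum_{i<m}\pi_iH_i$, where the convex weights $\pi_i$ may be taken rational. Partition $[-1,1]$ into intervals $[t_{i-1},t_i]$ of lengths $2\pi_i$. Give unit $i<m$ the score $(t-t_{i-1})(t_i-t)$, and give unit $m$ the score $0$. For $t=\langle w,x\rangle$, these scores are affine in $(x,x\otimes x)$.

The resulting link is balanced. It is informative for the loss $\ell(i,y)=\|H_i-\mathbf e_y\|^2/2$, whose unique optimal prediction is the winner. So Theorem 5.2 applies.

Now let $m=3$. If $H$ has rank three, use Theorem 5.3 with $j=1$. Otherwise the rows are collinear, so one lies between the others and the first claim applies. Finally, distinct probability vectors are not parallel. So for each row, some product of two linear forms vanishes on the other two rows but not on that one. Thus $\sigma_2(H)>0$, and two labels suffice. ∎

## C Proof of Theorem 5.4

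We use the Carbery–Wright inequality [21]. Under any log-concave probability measure, a polynomial $F$ of degree at most $j$ with $\|F\|_2>0$ satisfies
$$\Pr\big[|F|\le\epsilon\|F\|_2\big]\le Cj\epsilon^{1/j}. \tag{6}$$
Let $r=\binom{K+j-1}j=\Theta(K^j)$ be the dimension of the space of symmetric $j$-tensors.

### C.1 The case $j>\beta$

Here $m\le r$. Fix all rows except $H_i$, and choose a unit symmetric tensor $U$ orthogonal to their $j$-th powers. Write $H_i=Z/\|Z\|_1$, where $Z$ has independent standard exponential coordinates.

Expand $F(Z)=\langle U,Z^{\otimes j}\rangle$ in orthonormal Laguerre polynomials. Its coefficient at a multi-index $\alpha$ of degree $j$ is $\pm j!\,U_\alpha$, so $\|F\|_2\ge1$. Apply (6) to $F$ and Markov's inequality to $\|Z\|_1$. With probability at least $1-1/(10m)$,
$$|\langle U,H_i^{\otimes j}\rangle|\ge K^{-O(1)}.$$
So with probability $0.9$, every $H_i^{\otimes j}$ is at distance at least $K^{-O(1)}$ from the span of the others. Since $\sigma_j(H)$ is at least the smallest such distance divided by $\sqrt m$, Theorem 5.3 applies. ∎

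### C.2 The case $j<\beta$

Put $\bar H=\mathbb E[H_1^{\otimes j}]$, a distribution on $[K]^j$ with uniform marginals.

**Lemma C.1.** *There is $\kappa=\kappa(j)\in(0,1)$ such that, with probability $1-o(1)$:*

1. *$\bar H$ remains in the convex hull of the $H_i^{\otimes j}$ after any set of at most $\kappa m$ rows is deleted;*
2. *every row has an entry of size at least $3/(2K)$.*

*Proof.* Let $F$ be a polynomial of degree at most $j$ with mean zero on $\Delta_K$. By (6), $\|F\|_1\ge c_j\|F\|_2$ for some $c_j\in(0,1]$. Since $\mathbb E\max(F,0)=\|F\|_1/2$, Cauchy–Schwarz gives $\Pr[F\ge0]\ge c_j^2/4$.

So every closed halfspace containing $\bar H$ contains $H_1^{\otimes j}$ with probability at least $c_j^2/4$. Halfspaces have VC dimension $r+1=o(m)$. By uniform convergence, with probability $1-o(1)$, each such halfspace contains more than $c_j^2m/8$ of the rows. Claim (1) follows from the separation theorem.

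For (2), the vectors of sum one whose entries are all at most $3/(2K)$ form a reflected copy of $\Delta_K$, scaled by $1/2$. The failure probability is therefore at most $m2^{1-K}$. ∎

Fix such an $H$, and set
$$D=\lfloor\kappa m/(3r)\rfloor=\Theta(K^{\beta-j}),\qquad N_0=r(D+1)+1\le\kappa m,\qquad n=8m^4.$$
Since $D\le m/6$, we have $n>256N_0^2D^2$. Let $\mathbf p(z)=(1,z,\dots,z^D)$, and let $\bar{\mathbf p}$ be its mean under $\mathrm{Bin}(n,1/2)$.

**Lemma C.2.** *If $S\subseteq\{0,\dots,n\}$ and $|S|\le N_0$, then $\bar{\mathbf p}$ lies in the convex hull of $\{\mathbf p(z):z\in\{0,\dots,n\}\setminus S\}$.*

*Proof.* Otherwise, some polynomial $F$ of degree at most $D$ has binomial mean zero and is positive off $S$. Then
$$\mathbb E[\mathbf 1_S|F|]\ge\|F\|_1/2>0.$$

View $F$ as a function on $\{\pm1\}^n$ through the Hamming weight. Let $T_\rho$ average over independent flips of each coordinate with probability $(1-\rho)/2$. The map $\rho\mapsto T_\rho F$ is a polynomial of degree at most $D$, with $L_1$ norm at most $\|F\|_1$ on $[-1,1]$. Markov's polynomial inequality, applied against every linear functional, bounds the norm of its derivative by $D^2\|F\|_1$. For $\rho=1-1/(4D^2)$, this gives
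$$\|F-T_\rho F\|_1\le\|F\|_1/4.$$

The weight of a noisy copy of any fixed point is a sum of independent Bernoulli variables, with variance $V\ge n/(16D^2)$. Such a sum takes each value with probability at most $V^{-1/2}$. So $T_\rho\mathbf 1_S\le4N_0D/\sqrt n<1/4$, and
$$\mathbb E[\mathbf 1_S|T_\rho F|]\le\mathbb E[|F|\,T_\rho\mathbf 1_S]<\|F\|_1/4.$$
Adding the last two displays contradicts the first. ∎

**Lemma C.3.** *There is a distribution $\nu$ on pairs $(i,z)\in[m]\times\{0,\dots,n\}$ such that no unit or level occurs twice in its support, and*
$$\mathbb E_\nu\big[H_i^{\otimes j}\otimes\mathbf p(z)\big]=\bar H\otimes\bar{\mathbf p}. \tag{7}$$

*Proof.* We use Bárány's exchange argument [22]. Put
$$V(i,z)=H_i^{\otimes j}\otimes\mathbf p(z)-\bar H\otimes\bar{\mathbf p}.$$
Among all sets of pairs with no repeated unit or level, choose one whose vectors $V$ have convex hull closest to zero. Let $v$ be the closest point, and suppose $v\ne0$. By Carathéodory's theorem, we may keep at most $N_0$ pairs.

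Delete the units and levels of these pairs. By Lemmas C.1 and C.2, some product distribution on the remaining units and levels gives $V$ mean zero. So some remaining pair has $\langle V(i,z),v\rangle\le0$. Adding this pair brings the hull strictly closer to zero, a contradiction. ∎

**The hard instances.** Let $d=2n$. Choose a uniformly random $n$-subset $J\subset[d]$ and uniform signs $s\in\{\pm1\}^J$. Put
$$z(x)=|\{k\in J:x_k=s_k\}|.$$
Draw $(i,z)\sim\nu$, then draw $x\in\{\pm1\}^d$ uniformly subject to $z(x)=z$. Labels are drawn from $H_i$.

A unit paired with level $z_i$ receives the score
$$2z_iz(x)-z_i^2=z(x)^2-(z(x)-z_i)^2,$$
and every other unit receives the score $-1$. These scores are affine in $x$, with polynomially bounded integer coefficients. The unique winner is $i$.

**Queries are uninformative.** Compare this instance with the null law, in which $x$ is uniform and $\mathbf y\sim\bar H$ is independent of $x$. Write $x^S=\prod_{k\in S}x_k$.

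For $S\not\subseteq J$, the character $x^S$ has mean zero given $(i,z)$. For nonempty $S\subseteq J$, its conditional mean is $s^S$ times a Krawtchouk polynomial in $z$, which has degree $|S|$ and binomial mean zero. By (7), the mean of a query $\psi$ therefore differs from its null value by
$$\Delta=\sum_{S\subseteq J,\ |S|>D}s^S\sum_{\mathbf y}\alpha_{\mathbf y,|S|}\,\hat\psi_{\mathbf y}(S).$$
Here $\hat\psi_{\mathbf y}$ is the Fourier transform of $\psi(\cdot,\mathbf y)$. The coefficients $\alpha$ do not depend on $(J,s)$, and $|\alpha_{\mathbf y,k}|\le\bar H[\mathbf y]$.

Orthogonality of the $s^S$, Cauchy–Schwarz and Parseval give
$$\mathbb E_{J,s}\Delta^2\le\sum_{\mathbf y}\bar H[\mathbf y]\sum_{|S|>D}\Pr[S\subseteq J]\,\hat\psi_{\mathbf y}(S)^2\le2^{-D}.$$

Let $Q=2^{D/4}$, and answer every query with its null value. Count the accuracy $\mathbf 1\{\hat k(x)=y_1\}$ of the resulting classifier as one more query. By Chebyshev's inequality, all $Q+1$ values are correct within $1/Q$, except with probability at most $(Q+1)2^{-D/2}=o(1)$.

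On this event the answers are valid, and the classifier has accuracy at most $1/K+1/Q$. By Lemma C.1, the Bayes accuracy is at least $3/(2K)$. For large $K$, the excess risk is therefore at least $1/(4K)$. Averaging gives a fixed $(J,s)$ for which this happens with probability at least $0.9$ over the learner's randomness. ∎
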